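# A SHORT PROOF OF LAST-ITERATE CONVERGENCE FOR DYNAMICAL LOW-RANK TRAINING WITH MOMENTUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical low-rank training saves memory by keeping the weight matrices of a neural network in factorized form. Hnatiuk, Kusch, Kusch, Gauger, and Walther proved that, once the bases of the factorization are fixed, stochastic momentum methods drive the expected norm of the projected gradient to zero. We give a short, self-contained proof of this theorem. The usual argument by contradiction, which follows the excursions of the gradient norm between two levels, is replaced by one convexity inequality for the cube of that norm. The proof needs no condition on the ratio of consecutive step sizes, and it also gives almost sure convergence.

**Key words.** Dynamical Low-Rank Training (DLRT), Stochastic Gradient Descent, Momentum Methods, Last-Iterate Convergence

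**MSC codes.** 65K10, 68T07, 90C15, 90C26

## 1. Introduction.

The cost of storing and training deep neural networks has created a demand for methods that compress a network while it learns. Dynamical Low-Rank Training (DLRT) [14] writes a weight matrix as $USV^\top$, with a small coefficient matrix $S$, and updates only the factors. In a final phase, the bases $U$ and $V$ are frozen and $S$ is trained alone.

The central convergence result for this phase is Theorem 5.15 of [6]. It covers a family of methods that includes stochastic gradient descent (SGD), the heavy ball method, and Nesterov's method. It states that the expected norm of the projected gradient tends to zero along the whole sequence of iterates. Its proof, adapted from [8], rests on five lemmas, two of which are quoted from the literature. A shorter route is available through [9, 12], but it still needs a separate lemma, proved by contradiction, to pass from a subsequence to the whole sequence.

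Here that passage becomes a two-line computation. This has three consequences.

1. *A direct proof.* The theorem follows from a change of variables and two telescoping sums, one for the loss and one for the cubed gradient norm. No lemma on the convergence of sequences or martingales is quoted.
2. *Fewer hypotheses.* The condition $h_{t-1}/h_t\to1$ on the step sizes in [6, 8] is not used, and convergence holds almost surely and in every moment.
3. *Unbounded gradients.* The same computation works under the weaker noise condition of [9].

Section 2 fixes the setting. Section 3 reviews the earlier proofs and identifies what we borrow from them. The complete proof is in Section 4.1, and Section 4.2 treats unbounded gradients. Section 5 closes with an outlook.

## 2. Recap: Low-Rank Training with Momentum.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Let $\mathcal L:\mathbb R^{m\times n}\to[0,\infty)$ be the differentiable loss of one layer and let $F=-\nabla\mathcal L$. Let $f(\cdot,\xi)$ be a stochastic gradient, so that $\mathbb E_\xi[f(Y,\xi)]=F(Y)$ for all $Y$. We use the following part of Assumption 4.2 of [6].

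**ASSUMPTION 2.1.** *The function $F$ is $L$-Lipschitz, and $\|F\|\le B$ and $\|f\|\le B$ everywhere.*

As in Assumption 5.5.1 of [6], the matrices $U\in\mathbb R^{m\times q}$ and $V\in\mathbb R^{n\times q}$ have orthonormal columns and do not change during the iteration. With $P_U=UU^\top$ and $P_V=VV^\top$, put

$$G(Y):=P_UF(Y)P_V,\qquad g_t:=P_Uf(Y_t,\xi_t)P_V .$$

For $\mu\in[0,1)$ and $\lambda\in[0,\frac1{1-\mu}]$, the *Stochastic Unified Momentum (SUM)* iteration [6, (5.24)] starts from $X_0=0$ and reads

$$X_t=\mu X_{t-1}+h_tg_t,\qquad Y_{t+1}=Y_t+\lambda h_tg_t+(1-\lambda+\lambda\mu)X_t,\qquad t\ge1. \tag{2.1}$$

The step sizes $h_t>0$ are deterministic and satisfy

$$\sum_{t=1}^\infty h_t=\infty,\qquad \sum_{t=1}^\infty h_t^2<\infty. \tag{2.2}$$

The matrices $U$, $V$, and $Y_1$ may be random, provided that $\mathbb E[\mathcal L(Y_1)]<\infty$. This holds when, as in [6], $Y_1$ is reached from a fixed matrix by finitely many steps of bounded length. Each sample $\xi_t$ is a copy of $\xi$ that is independent of the past $(U,V,Y_1,\xi_1,\dots,\xi_{t-1})$, and $\mathbb E_t$ denotes conditional expectation given this past.

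The map $A\mapsto P_UAP_V$ is an orthogonal projection. Hence $G$ is $L$-Lipschitz, $G$ and $g_t$ are bounded by $B$, and

$$\mathbb E_t[g_t]=G(Y_t),\qquad \langle F(Z),g_t\rangle=\langle G(Z),g_t\rangle\quad\text{for all }Z. \tag{2.3}$$

Nothing else about the low-rank structure will be used.

## 3. Recap: Last-Iterate Convergence.

The usual proofs have two parts. The first shows that $\sum_t h_tb_t^2<\infty$, where $b_t$ measures the size of the gradient. By (2.2), this gives $\liminf_t b_t=0$. In [6, 8], it is done by expanding the momentum into past gradients and estimating several double sums. It is quicker to shift the iterate by a multiple of the momentum. This shift appears in [5] for the heavy ball method and in [16] for the unified family, and it is applied to last iterates in [9]. Lemmas 4.1 and 4.2 below are versions of this known argument.

The second part excludes $\limsup_t b_t>0$. One supposes the contrary, constructs two interlaced index sequences that mark the excursions of $b_t$, and estimates the contribution of each excursion to the series. Variants appear in [1, 2, 7, 8, 10, 12]. The variant used in [6, 8] also requires the Stolz theorem, which is where the ratio condition enters.

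The simplest earlier treatment of momentum known to us is that of Liu and Yuan [9]. They obtain almost sure convergence of heavy ball and Nesterov iterations without the ratio condition. Their proof combines the shift, the Robbins–Siegmund theorem, convergence of an $L^2$-bounded martingale, and Orabona's excursion lemma [12]. That lemma remains the tool in recent work such as [11]. The time-window analysis of [13] takes a different and longer route, aimed at convergence of the iterates themselves.

Our replacement for the second part adapts an observation from control theory. If $u\in L^2(0,\infty)$ has a bounded derivative, then $(u^3)'$ is integrable, and so $u$ tends to zero; see Tao [15] and the proof of Lemma 6 in [4]. A related argument for SGD works with the *squared* gradient norm, but it assumes that this function has a Lipschitz gradient [3, Corollary 4.12]. The cube needs no such assumption. We have not found it used for stochastic gradient methods, and this use is our contribution.

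## 4. Convergence with Stochastic Gradients.

Throughout this section, $X_t$ and $Y_t$ are generated by (2.1) with step sizes satisfying (2.2). Define

$$\eta_t:=\frac{h_t}{1-\mu},\qquad \kappa:=\frac{\mu}{1-\mu}-\lambda\mu\ge0,\qquad Z_t:=Y_t+\kappa X_{t-1},\qquad b_t:=\|G(Z_t)\|,$$

and let $H:=\sum_t\eta_t^2<\infty$.

### 4.1. Bounded Gradients.

Let Assumption 2.1 hold. We first check that $Z_t$ moves without momentum and stays close to $Y_t$.

**LEMMA 4.1.** *We have $Z_{t+1}=Z_t+\eta_tg_t$ and $\sum_t\|X_t\|^2\le B^2H$.*

*Proof.* Substituting $h_tg_t=X_t-\mu X_{t-1}$ in (2.1) gives $Y_{t+1}-Y_t=X_t+\lambda\mu(X_t-X_{t-1})$. Therefore

$$Z_{t+1}-Z_t=X_t+\frac{\mu}{1-\mu}(X_t-X_{t-1})=\frac{X_t-\mu X_{t-1}}{1-\mu}=\eta_tg_t .$$

Since $X_t=\mu X_{t-1}+(1-\mu)\eta_tg_t$ is a convex combination,

$$\|X_t\|^2\le\mu\|X_{t-1}\|^2+(1-\mu)\eta_t^2\|g_t\|^2. \tag{4.1}$$

Summing over $t\le T$ and using $X_0=0$ gives $(1-\mu)\sum_{t\le T}\|X_t\|^2\le(1-\mu)B^2H$. ∎

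Next we telescope the loss.

**LEMMA 4.2.** *We have $\mathbb E\big[\sum_t\eta_tb_t^2\big]\le\mathbb E[\mathcal L(Y_1)]+(1+\kappa)LB^2H$.*

*Proof.* By the mean value theorem and the Lipschitz continuity of $F$,

$$\mathcal L(Z+D)\le\mathcal L(Z)-\langle F(Z),D\rangle+L\|D\|^2\quad\text{for all }Z,D. \tag{4.2}$$

Take $Z=Z_t$ and $D=\eta_tg_t$. Using (2.3), and then $\|G(Y_t)-G(Z_t)\|\le\kappa L\|X_{t-1}\|$, we get

$$\begin{aligned}
\mathbb E_t[\mathcal L(Z_{t+1})]&\le\mathcal L(Z_t)-\eta_t\langle G(Z_t),G(Y_t)\rangle+LB^2\eta_t^2\\
&\le\mathcal L(Z_t)-\eta_tb_t^2+\kappa LB\,\eta_t\|X_{t-1}\|+LB^2\eta_t^2 .
\end{aligned}$$

Take expectations and sum over $t$. The claim follows because $\mathcal L\ge0$, $Z_1=Y_1$, and $\sum_t\eta_t\|X_{t-1}\|\le BH$ by Lemma 4.1 and the Cauchy–Schwarz inequality. ∎

Telescoping $b_t^3$ now gives the main result.

**THEOREM 4.3.** *Let $\mathcal L\ge0$, and let Assumption 2.1 and (2.2) hold. Then the iterates (2.1) satisfy $P_UF(Y_t)P_V\to0$ almost surely, and*

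$$\lim_{t\to\infty}\mathbb E\big[\|P_UF(Y_t)P_V\|^p\big]=0\quad\text{for every }p>0 .$$

*Proof.* By Lemma 4.2, $\sum_t\eta_tb_t^2<\infty$ almost surely. Fix such an outcome. Since $\sum_t\eta_t=\infty$, some subsequence of $(b_t)$ tends to zero. The convexity of $x^3$ on $[0,\infty)$ and the bound $|b_s-b_{s+1}|\le L\|Z_{s+1}-Z_s\|$ give

$$b_s^3-b_{s+1}^3\le3b_s^2(b_s-b_{s+1})\le3L\|g_s\|\,\eta_sb_s^2. \tag{4.3}$$

Sum over $t\le s<T$ and let $T\to\infty$ along that subsequence:

$$b_t^3\le3LB\sum_{s\ge t}\eta_sb_s^2. \tag{4.4}$$

The right-hand side is the tail of a convergent series, so $b_t\to0$. Lemma 4.1 gives $X_t\to0$, and hence $\|G(Y_t)\|\le b_t+\kappa L\|X_{t-1}\|\to0$. Since $\|G(Y_t)\|\le B$, the moments tend to zero by dominated convergence. ∎

The case $p=1$ is Theorem 5.15 of [6], for the full range of $\mu$ and $\lambda$ and without the hypothesis $h_{t-1}/h_t\to1$.

*Remark* 4.4. Let $P(Y_t)$ be the projection onto the tangent space of the rank-$q$ manifold at $Y_t$. Assumption 5.5.2 of [6] says that $P(Y_t)f(Y_t,\xi_t)=g_t$. If it holds, applying $\mathbb E_t$ gives $P(Y_t)F(Y_t)=G(Y_t)$, so Theorem 4.3 holds for $P(Y_t)F(Y_t)$ as well. For SGD, where $\mu=0$ and $Z_t=Y_t$, Lemma 4.2 then gives Theorem 5.9 of [6]. The case $p=2$ of Theorem 4.3 gives Corollary 5.10 of [6], with a limit in place of the lower limit.

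### 4.2. Unbounded Gradients.

This subsection is not needed for Theorem 4.3. It shows that the simplification relative to [9] does not come from the bound $B$. Taking $D=F(Z)/(2L)$ in (4.2) gives $\|F\|^2\le4L\mathcal L$. The noise condition of [9], which bounds the second moment by an affine function of $\mathcal L$ and $\|F\|^2$, therefore implies the condition below. The argument applies to any orthogonal projection in place of $A\mapsto P_UAP_V$, including the identity.

**THEOREM 4.5.** *Let $\mathcal L\ge0$, let $F$ be $L$-Lipschitz, and let (2.2) hold. Suppose that $\mathbb E_t[\|g_t\|^2]\le C(1+\mathcal L(Y_t))$ for all $t$. Then $P_UF(Y_t)P_V\to0$ almost surely and in mean square.*

*Proof.* The identity $Z_{t+1}=Z_t+\eta_tg_t$ and the inequalities (4.1)–(4.3) did not use $B$. Set

$$a:=1+\tfrac12\kappa^2L^2\sup_t\eta_t,\qquad \Phi_t:=1+\mathcal L(Z_t)+\frac{a}{1-\mu}\|X_{t-1}\|^2 .$$

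Adding (4.2) for $Z=Z_t$ and $D=\pm\kappa X_{t-1}$, and using $\mathcal L\ge0$, gives $\mathcal L(Y_t)\le2\mathcal L(Z_t)+2L\kappa^2\|X_{t-1}\|^2$. Hence $\mathbb E_t[\|g_t\|^2]\le C_1\Phi_t$ for a constant $C_1$. Expanding $\|G(Z_t)-G(Y_t)\|^2$ shows that

$$2\langle G(Z_t),G(Y_t)\rangle\ge b_t^2-\kappa^2L^2\|X_{t-1}\|^2 .$$

With $C_2:=(L+a)C_1$, it now follows from (2.3), (4.1), and (4.2) that

$$\mathbb E_t[\Phi_{t+1}]\le(1+C_2\eta_t^2)\Phi_t-\tfrac12\eta_tb_t^2-\|X_{t-1}\|^2. \tag{4.5}$$

Taking expectations yields first $\mathbb E[\Phi_t]\le M:=e^{C_2H}\mathbb E[\Phi_1]$ and then, after summation,

$$\sum_t\mathbb E\big[\eta_tb_t^2+\|X_{t-1}\|^2\big]<\infty. \tag{4.6}$$

Thus $X_t\to0$ almost surely and in mean square, and it remains to show the same for $b_t$.

The numbers $\beta_t:=\mathbb E[b_t^2]^{1/2}$ satisfy $\sum_t\eta_t\beta_t^2<\infty$. By the triangle inequality in $L^2$, they also satisfy $|\beta_t-\beta_{t+1}|\le L\sqrt{C_1M}\,\eta_t$. The derivation of (4.4) therefore applies with $\beta_t$ in place of $b_t$ and $\sqrt{C_1M}$ in place of $B$, and gives $\beta_t\to0$.

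By (4.5), $N_t:=\Phi_t/\prod_{s<t}(1+C_2\eta_s^2)$ is a non-negative supermartingale. Ville's inequality states that such a process satisfies $\mathbb P(\sup_tN_t\ge k)\le\mathbb E[N_1]/k$ for $k>0$. Hence $\sup_t\Phi_t<\infty$ almost surely. For each $k\in\mathbb N$, conditioning and (4.6) give

$$\mathbb E\Big[\sum_t\mathbf 1_{\{\Phi_t\le k\}}\|g_t\|\,\eta_tb_t^2\Big]\le\sqrt{C_1k}\;\mathbb E\Big[\sum_t\eta_tb_t^2\Big]<\infty .$$

So $\sum_t\|g_t\|\eta_tb_t^2<\infty$ almost surely. By (4.6), also $\liminf_tb_t=0$ almost surely. Summing (4.3) as before gives $b_t^3\le3L\sum_{s\ge t}\|g_s\|\eta_sb_s^2\to0$. ∎

## 5. Conclusion and Further Research.

We have proved the convergence theorem of [6] by summing two one-step inequalities. The first makes $\sum_t\eta_tb_t^2$ finite, and the second bounds $b_t^3$ by a multiple of the tail of that series. Compared with [6, 8], the double sums, the Stolz theorem, and both lemmas on sequences are gone. Compared with [9, 12], there is no excursion lemma and no need to prove that the accumulated noise converges, even for unbounded gradients.

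As in [6], the result concerns first-order stationarity for one layer with fixed bases. For moving bases, (4.3) may still be useful, since it only requires a bound on the change of the gradient norm in one step. Such a bound would have to account for the rotation of the tangent space and for rank truncation, which we leave open.
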